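# Myopic Testing over Matroids and Polymatroids: Unequal Means and an Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker maximizes a linear objective with independent random coefficients, and may pay to observe coefficients before choosing a feasible solution. Attias (2016) showed that myopic policies are optimal for spanning trees with i.i.d. weights, and for symmetric polymatroids with weights in convex order. Both results assume equal means and a common testing cost. We strengthen them in two directions.

1. Each coefficient has a *testing interval*, determined by its distribution and cost. If these intervals are pairwise nested or disjoint, then a simple policy with a myopic stopping rule is exactly optimal **on every matroid**. Means and costs may differ between coefficients.
2. Among polytopes with a constant coordinate sum, the policy that tests the largest myopic gain is optimal for all convex-ordered instances with a common cost **if and only if** the polytope is a translate of a product of scaled matroid base polytopes and permutohedra.

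We also prove a precise form of Attias's conjecture that myopic optimality requires the deterministic problem to be solvable greedily. The proof covers polytopes with a constant coordinate sum, and set families closed under taking subsets.

## 1 Introduction

Suppose that a firm must choose a spanning tree of links with uncertain profits. It can survey a link, for a fee, and learn that link's profit. It can also build a link without a survey. The firm wants to maximize the expected profit of the tree minus the fees. Replacing spanning trees by a polytope $P$ gives the problem of *linear optimization with testing*.

**Stopping and testing order.** A policy must decide when to stop and what to test next. Both decisions may depend on all earlier observations, so the natural dynamic program has exponentially many states.

**Myopic decisions.** The *myopic gain* of a coefficient is the expected net benefit of testing it and then stopping. The *myopic stopping rule* stops when no gain is positive. The *myopic policy* follows this rule, and otherwise tests a coefficient of largest gain.

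Attias (2016), partly in joint work with Shaposhnik, proved this policy optimal in the two settings named in the abstract. That thesis asks whether equal means and equal costs can be relaxed. It also conjectures that myopic optimality forces the deterministic problem to have a greedy solution. We address both questions.

### 1.1 Our Results

Throughout, the coefficients are independent and have finite means, and testing costs are positive.

**Matroids with unequal means and costs.** The testing interval of a coefficient is the set of outside options against which testing it is strictly profitable. Call an instance *laminar* if any two of these intervals are nested or disjoint. Theorem 2.6 shows that the following policy is optimal for every laminar instance on every matroid:

> Among the coefficients with positive myopic gain, test one with the longest interval. Stop when there is none.

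The theorem also gives a formula for the optimal profit. On each connected matroid, the formula holds at all states exactly when the instance is laminar (Proposition 2.7).

Laminar instances include identical distributions with arbitrary costs, and convex-ordered distributions with a common cost. They also include arbitrary distributions symmetric about a common mean, with arbitrary costs. In general the means need not be equal, and any known weights may be added. The spanning-tree theorem of Attias (2016) is the case of a graphic matroid with identical distributions and costs.

**The feasible regions on which the myopic policy is optimal.** Call an instance *ordered* if its coefficients have equal means and can be numbered so that variability decreases, in the convex order, while costs weakly increase. Let $P$ have a constant coordinate sum. Theorem 4.7 shows that the myopic policy is optimal for all ordered instances on $P$ exactly when $P$ is a translate of a product of scaled matroid base polytopes and permutohedra. Necessity already follows from instances with finite supports and a common cost.

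**Additional results.** Among polytopes with a constant coordinate sum, the myopic *stopping rule* is optimal for all equal-mean instances exactly on base polytopes of submodular functions (Corollary 4.4). Among set families closed under taking subsets, the myopic policy is optimal for all ordered instances exactly on matroids (Corollary 4.8). These are our two versions of the conjecture.

For general polymatroids, optimal testing is NP-hard even with i.i.d. coefficients (Proposition 3.3). Finally, Example 2.8 shows that the selection theorem of Attias (2016, Theorem 2.13), which assumes only equal means and a common cost, is false as stated.

### 1.2 Related Work

When only tested elements can be selected, the problem is Pandora's box. Weitzman (1979) solved it for a single selection, and Singla (2018) for matroids. Our model is known as Pandora's box with *nonobligatory inspection*; see Guha et al. (2008), Attias et al. (2017) and Doval (2018). It is NP-hard already for a single selection (Fu et al., 2023), so an efficient exact policy needs some assumption on the instance.

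The closest exact results are those of Attias (2016) and Shaposhnik (2016) described above, and those of Doval (2018). Doval gives sufficient conditions for a single selection, including nested intervals. The rank-one, nested case of Theorem 2.6 should be credited to her.

Recent work on multiple selections concerns approximation. For matroids, Chawla et al. (2025) obtain the ratio $1-1/e$ efficiently, matching an existence result of Beyhaghi and Kleinberg (2019). Scully and Doval (2024) obtain $4/3$ for minimization. Beyhaghi et al. (2026) give an approximation scheme for selecting $k$ elements. Those results allow arbitrary nonnegative distributions. Ours are exact under the stated assumptions, and we do not claim better ratios for arbitrary instances.

We use two earlier ideas. The upper bound in Lemma 2.2 is the combinatorial form of the bound of Whittle (1980), due to Scully and Doval (2024); see also Chawla et al. (2024). Our contribution is to attain it. Lemma 3.2 uses the interchange argument of Attias (2016), which we extend to unequal costs.

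Comparing interval endpoints along circuits is also familiar from spanning trees with explorable uncertainty (Erlebach et al., 2008; Megow et al., 2015). Olszewski and Weber (2015) prove a converse theorem in a similar spirit to ours, for the objectives that admit a generalized Pandora's rule.

## 2 Matroid Optimization with Testing

In this section we set up the general model and solve laminar instances on matroids. We introduce an upper bound on the profit, and show that the policy loses nothing against it when it stops or when it tests.

### 2.1 Problem Formulation

Let $E$ be a finite set and $P\subseteq\mathbb R^E$ a nonempty polytope. Put
$$\varphi(w)=\max_{x\in P}w\cdot x .$$
Element $e$ has a random coefficient $W_e$ with finite mean $\mu_e$, and a testing cost $c_e>0$. The coefficients are independent.

A *state* is a pair $(U,w)$, where $U$ is the set of untested elements. For $e\in U$ we have $w_e=\mu_e$. For $e\notin U$, the entry $w_e$ is the observed value, which we allow to be any real number. Write $w[e\leftarrow t]$ for $w$ with entry $e$ replaced by $t$. The optimal expected profit, excluding costs already paid, satisfies
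$$
J(U,w)=\max\Big\{\varphi(w),\ \max_{e\in U}\big(\mathbb E J(U-e,w[e\leftarrow W_e])-c_e\big)\Big\}. \tag{1}
$$
The myopic gain of $e\in U$ is
$$\Delta_e(w)=\mathbb E\varphi(w[e\leftarrow W_e])-\varphi(w)-c_e .$$

We write $X\ge_{cx}Y$ if $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for all convex $u$ for which the expectations exist. An instance is **ordered** if its means are equal and its elements can be numbered so that
$$W_1\ge_{cx}\dots\ge_{cx}W_n,\qquad c_1\le\dots\le c_n .$$
On such an instance, the **myopic policy** stops if all gains are nonpositive. Otherwise it tests an element of largest gain, breaking ties toward the smallest index.

### 2.2 Testing Intervals and an Upper Bound

For the rest of Section 2, $P$ is the convex hull of the bases of a matroid $M$. We use standard matroid facts from Schrijver (2003, Chapters 39–40). Loops and coloops are never worth testing, so we remove them.

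Define the *threshold* of $e$ under a weight vector $z$ by
$$y_e(z)=\max_{\text{circuits }C\ni e}\ \min_{k\in C-e}z_k .$$
It is nondecreasing in $z$ and does not depend on $z_e$. We have $y_e(z)>t$ exactly when $\{k\ne e:z_k>t\}$ spans $e$, and likewise with both inequalities weak. By the greedy algorithm,
$$\varphi(z)=\max\{z_e,y_e(z)\}+(\text{a term independent of }z_e). \tag{2}$$
Therefore $\Delta_e(w)=h_e(y_e(w))$, where
$$
h_e(y)=\mathbb E\max\{W_e,y\}-\max\{\mu_e,y\}-c_e
=\begin{cases}\mathbb E(y-W_e)^+-c_e,&y\le\mu_e,\\ \mathbb E(W_e-y)^+-c_e,&y\ge\mu_e.\end{cases}
$$
The function $h_e$ is nondecreasing up to $\mu_e$ and nonincreasing after it.

**Definition 2.1 (Testing intervals).** If $e$ is untested and $h_e(\mu_e)>0$, define $a_e<\mu_e<b_e$ by
$$\mathbb E(a_e-W_e)^+=c_e=\mathbb E(W_e-b_e)^+ .$$
For every other element, tested or not, put $a_e=b_e=w_e$. The *testing interval* is the open interval $I_e=(a_e,b_e)$. The *clipped weight* is $Z_e=\min\{b_e,\max\{a_e,W_e\}\}$. A state is *laminar* if any two testing intervals are nested or disjoint, and an instance is laminar if its initial state is.

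For untested $e$, the function $h_e$ is positive exactly on $I_e$. If $I_e\ne\emptyset$, it vanishes at the endpoints and is negative outside $[a_e,b_e]$. Testing an element empties its interval and leaves the others unchanged, so it preserves laminarity.

Define $V(U,w)=\mathbb E\varphi(Z)$. Call a test of $e$ **lossless** if $I_e\neq\emptyset$ and
$$a_e\le y_e(a),\qquad y_e(b)\le b_e. \tag{3}$$

**Lemma 2.2.** *We have $J\le V$. A policy that makes only lossless tests, and stops only at states with $V=\varphi(w)$, earns $V$.*

*Proof.* Suppose that $I_e\ne\emptyset$. Then $Z_e=W_e-(W_e-b_e)^++(a_e-W_e)^+$, so $\mathbb EZ_e=\mu_e$. For $y\in[a_e,b_e]$ we have $\max\{Z_e,y\}=\max\{W_e,y\}-(W_e-b_e)^+$. It follows that, for all $y$,
$$\mathbb E\max\{Z_e,y\}=\max\{\mu_e,y\}+h_e(y)^+ .$$
This identity is immediate for untested $e$ with $I_e=\emptyset$. Conditioning on the other clipped weights and using (2), we obtain
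$$
\mathbb EV(U-e,w[e\leftarrow W_e])-c_e=V(U,w)-\mathbb E\big(-h_e(y_e(Z))\big)^+ . \tag{4}
$$
Also $V(U,w)\ge\varphi(w)$ by Jensen's inequality. Induction in (1) gives $J\le V$.

Since $a\le Z\le b$, condition (3) implies $y_e(Z)\in[a_e,b_e]$. The last term in (4) then vanishes, and the second claim follows by induction. ∎

We will use duality. Replace $M$ by its dual and every weight by its negative. The value function becomes $\varphi^*(-z)=\varphi(z)-\sum_e z_e$. Thus gains are unchanged, while thresholds and intervals are negated. Laminar states and ordered instances keep these properties, and the two inequalities in (3) are exchanged.

### 2.3 Stopping-Rule Analysis

**Lemma 2.3.** *If a state is laminar and no gain is positive, then $V(U,w)=\varphi(w)$.*

*Proof.* Let $B$ be a maximum-weight basis for $w$. Take $e\in B$ and $k\notin B$ such that $B-e+k$ is a basis.

The fundamental circuit of $k$ contains $e$, and all its elements have weight at least $w_k$. The fundamental cocircuit of $e$ contains $k$, and all its elements have weight at most $w_e$. A circuit cannot meet a cocircuit in exactly one element. Hence both $y_e(w)$ and $y_k(w)$ lie in $[w_k,w_e]$.

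No gain is positive, so $y_e(w)\notin I_e$ and $y_k(w)\notin I_k$. Consequently
$$w_k\le y_e(w)\le a_e,\qquad b_k\le y_k(w)\le w_e .$$
If $a_e<b_k$, then both intervals are nonempty and
$$a_k<w_k\le a_e<b_k\le w_e<b_e ,$$
contradicting laminarity. So $a_e\ge b_k$.

Thus no single exchange improves $B$ under any vector $z$ with $a\le z\le b$, and $B$ is optimal for all these vectors. It follows that $V=\sum_{e\in B}\mathbb EZ_e=\varphi(w)$. ∎

### 2.4 Testing-Order Analysis

**Lemma 2.4.** *At a laminar state, let $e$ have a longest interval among the elements with positive gain. Then testing $e$ is lossless.*

*Proof.* By duality it suffices to prove $y_e(b)\le b_e$. Suppose instead that some circuit $C\ni e$ has $b_k>b_e$ for all $k\in C-e$.

Let $A=\{k:w_k\ge b_e\}$. Since $w_e<b_e$ and $y_e(w)<b_e$, the set $A$ does not span $e$. Hence $G=(C-e)\setminus\operatorname{span}(A)$ is nonempty.

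Every $k\in G$ satisfies $w_k<b_e<b_k$. Such an element is untested and has $b_e\in I_k$. Laminarity then gives $I_k\supsetneq I_e$.

Choose $k\in G$ with the smallest $a_k$. Since $A$ does not span $k$, we have $y_k(w)<b_e<b_k$. Each $l\in C-k$ is of one of two kinds:

- $l\in G+e$, in which case $w_l>a_l\ge a_k$;
- $l$ is spanned by $A$, whose elements have weight at least $b_e>a_k$.

So $\{l\ne k:w_l>a_k\}$ spans $C-k$, and hence spans $k$. Therefore $y_k(w)\in I_k$. The element $k$ has positive gain and a longer interval than $e$, a contradiction. ∎

For ordered instances we may use the largest gain instead of the longest interval.

**Lemma 2.5.** *Every state of an ordered instance is laminar, and every test made by the myopic policy is lossless.*

*Proof.* Let $\mu$ be the common mean. The ordering gives $h_1\ge\dots\ge h_n$ pointwise, so the intervals of the untested elements decrease under inclusion.

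Let the policy test $e$. By duality, it again suffices to rule out a circuit $C\ni e$ with $b_k>b_e$ for all $k\in C-e$. Every element of such a circuit has $w_k\ge\mu$: untested elements have weight $\mu$, and tested ones have weight above $b_e$. Hence $y_k(w)\ge\mu$ for all $k\in C$.

Put $y=y_e(w)\in[\mu,b_e)$ and $A=\{k:w_k>y\}$. The set $A$ does not span $e$, so it fails to span some $k\in C-e$. Then $w_k\le y<b_e<b_k$. Thus $k$ is untested and $I_k\not\subseteq I_e$, so $k<e$. Moreover $\mu\le y_k(w)\le y$, and therefore
$$\Delta_k(w)=h_k(y_k(w))\ge h_k(y)\ge h_e(y)=\Delta_e(w).$$
This contradicts the choice of $e$. ∎

### 2.5 A Simple Optimal Policy for Laminar Instances

**Policy 1.** Compute the testing intervals once, and repeat the following steps.

1. Find $T=\{e\in U:y_e(w)\in I_e\}$, the set of elements with positive gain.
2. If $T$ is empty, return a maximum-weight basis for $w$.
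3. Otherwise test an element of $T$ whose interval is longest.

Each threshold takes one run of the greedy algorithm. Apart from the observed values, the policy uses only $\mu_e$, $a_e$ and $b_e$.

**Theorem 2.6.** *Let $M$ be any matroid.*

1. *For a laminar instance, with arbitrary means and costs, Policy 1 is optimal at every state. Its expected profit is $\mathbb E\varphi(Z)$.*
2. *For an ordered instance, the myopic policy is optimal at every state.*

*Proof.* By Lemma 2.3, both policies stop only when $V=\varphi(w)$. By Lemmas 2.4 and 2.5, their tests are lossless. Apply Lemma 2.2. ∎

The theorem also covers the choice of an independent set instead of a basis. If $M$ has rank $r$, add $r$ free elements of known weight zero, and truncate to rank $r$.

### 2.6 Crossing Intervals

**Proposition 2.7.** *If $M$ is connected, then $J=V$ at every state if and only if the instance is laminar.*

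*Proof.* Theorem 2.6 gives one direction. For the other, suppose that $a_k<a_e<b_k<b_e$. Choose a circuit $C$ containing $e$ and $k$, and let only these two elements be untested. Give the other elements of $C$ very large values, and those outside $C$ very small values. Then $y_e(Z)=Z_k$, $y_k(Z)=Z_e$, and $\varphi(Z)=\max\{Z_e,Z_k\}+\text{const}$.

Each of $Z_e,Z_k$ equals each of its endpoints with positive probability. Since $h_e(a_k)<0$ and $h_k(b_e)<0$, equation (4) shows that either test earns less than $V$. Stopping also earns less, because each of $Z_e,Z_k$ exceeds the other with positive probability. ∎

**Example 2.8.** Select one of two elements, with testing cost $1/8$. Let $W_1$ equal $3$ with probability $1/4$ and $-1$ otherwise. Let $W_2$ be uniform on $\{-2,2\}$. Both means are zero, and the intervals $I_1=(-5/6,5/2)$ and $I_2=(-7/4,7/4)$ cross.

The policy of Attias (2016, Theorem 2.13) starts with element 1, which has the larger upper endpoint. It earns
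$$-\tfrac18+\tfrac14\cdot3+\tfrac34\big(\tfrac12-\tfrac18\big)=\tfrac{29}{32}.$$
Instead, test element 2. If $W_2=-2$, select element 1 untested; otherwise test it and take the better element. This earns
$$-\tfrac18+\tfrac12\big(\tfrac94-\tfrac18\big)=\tfrac{30}{32}.$$
So that theorem needs a further hypothesis, such as nested intervals. Its interchange argument applies the stopping rule for several untested elements to a state with only one.

## 3 Linear Optimization over a Polymatroid with Testing

We now turn to polymatroids with equal means. We first describe how two tests interact. We then treat symmetric polymatroids, and show that general ones are hard.

### 3.1 Submodular Functions and the Stopping Rule

For a submodular function $f$ with $f(\emptyset)=0$, its *base polytope* is
$$B_f=\{x:\ x(S)\le f(S)\text{ for all }S\subseteq E,\ \ x(E)=f(E)\}.$$
If $f$ is nondecreasing and the coefficients are nonnegative, optimizing over $B_f$ is equivalent to optimizing over the polymatroid of $f$. If $f(S)$ depends only on $|S|$, then $B_f$ is a *permutohedron*, meaning the convex hull of all coordinate permutations of one vector. Every permutohedron arises this way.

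For distinct $i,j\notin S$, write
$$m_i(S)=f(S+i)-f(S),\qquad g_{ij}(S)=m_i(S)-m_i(S+j)=g_{ji}(S)\ge0 .$$
Edmonds (1970) showed that a linear objective over $B_f$ is maximized greedily: sort the elements by nonincreasing weight, and give each element $j$ the value $m_j(S)$, where $S$ is the set of its predecessors. In particular, for $P=B_f$,
$$\varphi(w[j\leftarrow\beta])-\varphi(w)=\int_{w_j}^{\beta}m_j(\{k\ne j:w_k>t\})\,dt. \tag{5}$$

For any polytope, any distinct $i,j$, and any $w$ with $w_i=w_j$, define the *interaction*
$$H(\alpha,\beta)=\varphi(w[i\leftarrow\alpha,j\leftarrow\beta])-\varphi(w[i\leftarrow\alpha])-\varphi(w[j\leftarrow\beta])+\varphi(w).$$
If $i,j$ are untested, observing $W_i=\alpha$ changes the gain of $j$ by $\mathbb EH(\alpha,W_j)$.

On $B_f$, shifting all coefficients by a constant affects all policies equally. We therefore take the common mean to be zero. Let $\langle\alpha\rangle$ be the interval between $0$ and $\alpha$, and let $S_t=\{k\ne i,j:w_k>t\}$. Subtracting two instances of (5) gives
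$$H(\alpha,\beta)=-\int_{\langle\alpha\rangle\cap\langle\beta\rangle}g_{ij}(S_t)\,dt\ \le\ 0. \tag{6}$$

**Lemma 3.1** (Attias, 2016, for a common cost). *On a base polytope with equal means, gains never increase as tests are made, and the myopic stopping rule is optimal.*

*Proof.* The first claim is (6). If some gain is positive, stopping is suboptimal. If none is, the same holds after any test. By induction it is then optimal to stop after that test, so the test cannot improve on stopping now. ∎

### 3.2 An Optimal Testing Rule for Symmetric Polymatroids

**Lemma 3.2.** *On a permutohedron, the myopic policy is optimal at every state of every ordered instance.*

*Proof.* We use induction on $|U|$. By symmetry and convexity of $\varphi$, the untested element $i$ of smallest index has the largest gain. By Lemma 3.1, we may assume that $\Delta_i(w)>0$. It remains to show that testing $i$ first is at least as good as testing another element $j$ first.

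Define the symmetric functions
$$\Phi(\alpha,\beta)=\varphi(w[i\leftarrow\alpha,j\leftarrow\beta]),\qquad \Psi(\alpha,\beta)=J(U-i-j,w[i\leftarrow\alpha,j\leftarrow\beta]).$$
Both are Lipschitz, as is $J$ in any observed value. By (6), the set
$$I=\{\beta:\Delta_i(w)+\mathbb EH(W_i,\beta)>0\}$$
is an open interval containing $0$. After observing $W_j=\beta\notin I$, no gain is positive, and this persists after testing $i$. By symmetry, $\Psi=\Phi$ outside $I\times I$.

Testing $j$ first earns $\mathbb EF(W_j)-c_j$, where $F(\beta)=J(U-j,w[j\leftarrow\beta])$. By induction,
$$F(\beta)=\begin{cases}\mathbb E\Psi(W_i,\beta)-c_i,&\beta\in I,\\ \Phi(0,\beta),&\beta\notin I.\end{cases}$$
Consider instead testing $i$, stopping if $W_i\notin I$, and otherwise testing $j$ and continuing optimally. With $p=\Pr(W_i\in I)$, this earns $\mathbb EQ(W_j)-c_i-pc_j$, where
$$Q(\beta)=\mathbb E\big[\Phi(W_i,0)\mathbf 1_{W_i\notin I}+\Psi(W_i,\beta)\mathbf 1_{W_i\in I}\big].$$

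We claim that $F-Q$ is convex. Let $\kappa$ be the projection onto the closure of $I$, and put
$$D(\beta)=F(\beta)-Q(\beta)-\mathbb E\big[\Phi(\kappa(W_i),\beta)\mathbf 1_{W_i\notin I}\big].$$
On $I$, up to an additive constant,
$$D(\beta)=\mathbb E\big[(H(W_i,\beta)-H(\kappa(W_i),\beta))\mathbf 1_{W_i\notin I}\big],$$
which vanishes by (6). Outside $I$, up to an additive constant, $D(\beta)=-\mathbb EH(\kappa(W_i),\beta)$. By (6), this is constant on each half-line outside $I$. As $D$ is continuous, it is constant everywhere. The claim follows because $\Phi$ is convex.

Let $W'$ be an independent copy of $W_i$. Symmetry gives $\mathbb E(F-Q)(W')=-pc_i$. The convex order then gives $\mathbb E(F-Q)(W_j)\le-pc_i$. So the policy that starts with $i$ is better by at least $(1-p)(c_j-c_i)\ge0$. ∎

### 3.3 Hardness for General Polymatroids

**Proposition 3.3.** *Implementing an optimal policy on a polymatroid is NP-hard, even with i.i.d. two-point coefficients and a common cost.*

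*Proof.* Let $E$ be the vertex set of a graph with $m$ edges, and let $f(S)$ count the edges that meet $S$. On $B_f$ we have $\varphi(w)=\sum_{uv}\max\{w_u,w_v\}$. Take coefficients uniform on $\{-1,1\}$ and cost $1/4$. Adding $1$ to all coefficients would make them nonnegative without changing the problem.

An edge contributes $1/2$ to the gain of an untested endpoint if its other endpoint is untested, and contributes $0$ otherwise. Summing the gains along a run, a policy that tests the random set $T$ earns $\mathbb E[f(T)/2-|T|/4]$.

Covering an uncovered edge raises $f(T)/2-|T|/4$ by at least $1/4$. So the maximizers of this expression are exactly the minimum vertex covers. Running an optimal policy on any sequence of outcomes therefore finds a minimum vertex cover. ∎

## 4 The General Testing Problem

In this section $P$ is an arbitrary polytope, unless stated otherwise. We derive necessary conditions for myopic optimality from states with two untested elements. For polytopes with a constant coordinate sum, these conditions leave only products of the cases solved above.

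### 4.1 Reduction to Two Untested Elements

A **bad state** consists of a state $(\{i,j\},w)$, a common cost, and finitely supported $W_i,W_j$ that are comparable in the convex order, such that the myopic policy is strictly suboptimal under either tie-breaking order. Comparable variables have equal means, so $w_i=w_j$.

Write $\gamma_k(X)=\mathbb E\varphi(w[k\leftarrow X])-\varphi(w)$ for the gain before costs. We will tune it by *spreading*. Given a finitely supported $X$ and an event of positive probability, add $\pm\lambda$ on that event, with an independent fair sign. Call the result $X_\lambda$.

For $\lambda\ge0$, the variable $X_\lambda$ increases with $\lambda$ in the convex order, and $\gamma_k(X_\lambda)$ is continuous. If $x_k$ is not constant on $P$, then $\gamma_k(X_\lambda)\to\infty$. Indeed, for a fixed $z$ and the unit vector $\mathbf e_k$,
$$\varphi(z+\lambda\mathbf e_k)+\varphi(z-\lambda\mathbf e_k)\ge\lambda\big(\max_P x_k-\min_P x_k\big)-O(1).$$

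**Lemma 4.1.** *If $P$ has a bad state, then the myopic policy is suboptimal from the initial state of some ordered instance with finite supports and a common cost.*

*Proof.* Add independent, symmetric, finitely supported noise to the more variable of $W_i,W_j$, so that the resulting variable $X$ has every $w_k$ in its support. Spread $X$ on an independent event of probability $1/2$. Give each $k\ne i,j$ an independent copy of $X_\lambda$. This instance is ordered.

Elements whose coordinate is constant on $P$ are never tested and affect no gain, so we ignore them. Consider the finitely many states in which $i,j$ are untested and every tested element $k$ has shown $w_k$. For large $\lambda$, each untested $k\ne i,j$ has a positive gain at these states, larger than the gains of $i$ and $j$.

The myopic policy therefore reaches the bad state with positive probability. Switching to an optimal policy there strictly improves it. ∎

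### 4.2 Greedy Solvability Is Necessary

**Lemma 4.2.** *If some interaction $H(\alpha,\beta)$ is positive, then $P$ has a bad state at which both gains are zero.*

*Proof.* Let $\mu=w_i=w_j$. Since $H$ is not identically zero, neither $x_i$ nor $x_j$ is constant on $P$. Since $\varphi$ is Lipschitz, $H(\alpha,\cdot)$ is bounded.

Let $X$ equal $\beta$ with probability $1-2\varepsilon$, and $\alpha$ with probability $\varepsilon$. On the remaining event, give it the value that makes its mean $\mu$, and spread it on that event. For sufficiently small $\varepsilon$,
$$\mathbb EH(\alpha,X_\lambda)>0\quad\text{for all }\lambda\ge0 .$$

Choose $c>\max\{0,\gamma_i(X),\gamma_j(X)\}$. By continuity there are $\lambda_i,\lambda_j$ with $\gamma_i(X_{\lambda_i})=\gamma_j(X_{\lambda_j})=c$. Use these two distributions for $W_i$ and $W_j$. Both gains are zero, so the myopic policy stops. Testing $i$, and then testing $j$ if $W_i=\alpha$, is better by at least $\varepsilon\,\mathbb EH(\alpha,W_j)>0$. ∎

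**Lemma 4.3.** *Suppose that $x(E)$ is constant on $P$ and that all interactions are nonpositive. Then $P=B_f$ for a submodular function $f$.*

*Proof.* Let $\partial_j^-\le\partial_j^+$ be the one-sided partial derivatives of $\varphi$. They are the minimum and maximum of $x_j$ over the optimal face. In particular, they do not change when a constant is added to all weights.

Suppose that $w_k=w_j$ for some $k\ne j$, and let $L>0$. Divide the inequalities $H(w_k+L,w_j-t)\le0$ and $H(w_k-L,w_j+t)\le0$ by $t$, and let $t\downarrow0$. This gives
$$\partial_j^-\varphi(w)\le\partial_j^-\varphi(w+L\mathbf e_k),\qquad \partial_j^+\varphi(w-L\mathbf e_k)\le\partial_j^+\varphi(w). \tag{7}$$

Fix $j$, a vector $u$ with distinct coordinates, and $L>\max_k u_k-\min_k u_k$. Raise coordinate $j$ continuously from $u_j$ to $u_j+L$. Along the way, make each other coordinate $k$ jump up by $L$ once:

- if $u_k>u_j$, it jumps when coordinate $j$ reaches $u_k$;
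- if $u_k<u_j$, it jumps when coordinate $j$ reaches $u_k+L$.

The jumps occur at distinct interior times. Between jumps, the slope of $\varphi$ in coordinate $j$ is nondecreasing by convexity. At each jump, the left slope before it is at most the right slope after it. This follows from the first inequality in (7) for the first kind of jump, and from the second inequality for the second kind.

The path ends at $u+L\mathbf 1$. Hence
$$\partial_j^+\varphi(u)\le\partial_j^-\varphi(u+L\mathbf 1)=\partial_j^-\varphi(u).$$
As $j$ was arbitrary, every vector with distinct coordinates has a unique optimal solution.

A unique optimal vertex is locally constant. So a single vertex $x^\pi$ is optimal on the whole open cone of vectors sorted in a given order $\pi$. By continuity, it is also optimal for the indicator vector $\mathbf 1_S$ of each prefix $S$ of $\pi$. Put $f(S)=\varphi(\mathbf 1_S)$. Then $x^\pi(S)=f(S)$ on prefixes, so $x^\pi$ is the greedy vector of $f$.

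Given $S$ and $T$, choose $\pi$ with both $S\cap T$ and $S\cup T$ as prefixes. Then
$$f(S\cap T)+f(S\cup T)=x^\pi(S)+x^\pi(T)\le f(S)+f(T).$$
Thus $f$ is submodular. The support functions of $P$ and $B_f$ agree on a dense set, so $P=B_f$. ∎

Lemmas 3.1, 4.2 and 4.3 give the first form of the conjecture.

**Corollary 4.4.** *Let $x(E)$ be constant on $P$. The myopic stopping rule is optimal at every state of every equal-mean instance if and only if $P$ is the base polytope of a submodular function.*

### 4.3 Testing-Order Analysis

An optimal testing order requires more: two elements that interact must have parallel marginal values.

**Lemma 4.5.** *Suppose that $B_f$ has no bad state and that $g_{ij}(S)>0$. Put $d(A)=m_i(A)-m_j(A)$. Then $d(A)=d(A')$ whenever $A\subseteq S\subseteq A'\subseteq E-i-j$.*

*Proof.* Suppose that $d(A)\ne d(A')$, and write $g=g_{ij}(S)$. Put $w_i=w_j=0$. Give weight $3$ to $A$, weight $1$ to $S\setminus A$, weight $-1$ to $A'\setminus S$, and weight $-3$ to the remaining elements.

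Let $X$ be uniform on $\{-2,2\}$. By (5),
$$\gamma_j(X)=\tfrac12\big[m_j(A)+m_j(S)-m_j(S+i)-m_j(A'+i)\big]\ge g,$$
and symmetrically for $i$. Since $m_i(R+j)-m_j(R+i)=d(R)$ for every $R\subseteq E-i-j$,
$$\gamma_i(X)-\gamma_j(X)=\tfrac12\big(d(A)-d(A')\big)\ne0 .$$
Rename the two elements so that $\gamma_i(X)<\gamma_j(X)$.

Give $W_j$ the law of $X$, and give $W_i$ the law of $X+\xi$. Here $\xi$ is independent of $X$. It takes each of $2,-2,\lambda,-\lambda$ with probability $\varepsilon$, and is zero otherwise. Then $W_i\ge_{cx}W_j$. Choose $\varepsilon\le1/8$ so small that $\gamma_i(W_i)<\gamma_j(X)$ at $\lambda=0$. For every $\lambda$,
$$\Pr(W_i=0)\ge\varepsilon,\qquad\Pr(W_i=2)\ge\tfrac14,\qquad\Pr(W_i=-2)\ge\tfrac14 .$$

Put $\delta=g/4$ and $c=\gamma_j(X)-\delta>0$. Increase $\lambda$ until $\gamma_i(W_i)=\gamma_j(X)-\eta$ for some $\eta\in(0,\varepsilon\delta)$. Now $\Delta_j=\delta$ and $\Delta_i=\delta-\eta$, so the myopic policy tests $j$.

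By (6), $H(2,2)$ and $H(-2,-2)$ are at most $-g$. Either outcome of $W_j$ thus lowers the gain of $i$ by at least $g/4=\delta$. The policy then stops, with total expected profit $\varphi(w)+\delta$.

Testing $i$, and then testing $j$ if $W_i=0$, earns at least $\varphi(w)+\delta-\eta+\varepsilon\delta$, which is larger. So the state is bad, a contradiction. ∎

### 4.4 Matroids and Permutohedra

**Lemma 4.6.** *Suppose that $f$ satisfies the conclusion of Lemma 4.5 for all $i,j,S$ with $g_{ij}(S)>0$. Then $B_f$ is a translate of a product of polytopes, each of which is a positive multiple of a matroid base polytope or a permutohedron.*

*Proof.* Join $i$ and $j$ if $g_{ij}(S)>0$ for some $S$. An element does not affect marginal values outside its own component of this graph. So $f$ is additive over the components, and $B_f$ is the corresponding product. A singleton component gives a point. We may therefore assume that the graph is connected and $|E|\ge2$.

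*Step 1: Normalization.* Subtract a modular function so that $m_i(E-i)=0$ for all $i$. This translates $B_f$ and preserves the hypothesis. Now $d(E-i-j)=m_i(E-i)-m_j(E-j)=0$, so the hypothesis becomes:

> **(T)** If $g_{ij}(S)>0$, then $f(A+i)=f(A+j)$ for every $A\subseteq E-i-j$ with $A\subseteq S$ or $A\supseteq S$.

Taking $A=\emptyset$ and using connectivity, all singletons have the same value. This value is positive, because $g_{ij}(S)\le f(\{i\})$. Scale it to $1$. All marginal values now lie in $[0,1]$. If $f$ is integer-valued, it is a matroid rank function and we are done.

*Step 2: Critical sets.* Otherwise let $C$ be a smallest set with a noninteger value, and write $|C|=s+1\ge2$. Each $m_k(C-k)$, for $k\in C$, is a noninteger and hence positive. By submodularity and the minimality of $C$, all marginal values within proper subsets of $C$ equal $1$. Thus $f(C)=s+\rho$ with $0<\rho<1$.

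Call an $(s+1)$-element set *critical* if its value is $s+\rho$. The same argument applies to each critical set $C'$. So for distinct $i,k\in C'$,
$$m_i(C'-i)=\rho,\qquad g_{ik}(C'-i-k)=1-\rho>0. \tag{8}$$
Let $K\supseteq C$ be a maximal set all of whose $(s+1)$-element subsets are critical. We will show that $K=E$.

*Step 3: If $i\in K$, $l\notin K$, $R\subseteq E-i-l$ and $|R\cap K|\ge s$, then $g_{il}(R)=0$.* Otherwise choose $S\subseteq R\cap K$ of size $s$. By (T), $f(S+l)=f(S+i)=s+\rho$.

For any $s$-element set $S'\subseteq K$, any $k\in S'$ and any $k'\in K\setminus S'$, equation (8) gives $g_{kk'}(S'-k)>0$. By (T),
$$f(S'-k+k'+l)=f(S'+l).$$
All $s$-element subsets of $K$ are linked by such swaps. Hence every $(s+1)$-element subset of $K+l$ is critical, contradicting maximality.

Adding outside elements one at a time, we conclude that
$$m_i(A\cup B)=m_i(A)\quad\text{for }i\in K,\ A\subseteq K-i,\ |A|\ge s,\ B\subseteq E\setminus K. \tag{9}$$
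In particular, $m_i(K-i)=m_i(E-i)=0$.

*Step 4: $K=E$.* If not, connectivity gives $i\in K$, $l\notin K$ and $R$ with $g_{il}(R)>0$. By Step 3, $|R\cap K|<s$. Choose $S$ of size $s$ with $R\cap K\subseteq S\subseteq K-i$, and put $B=R\setminus K$. By (T), (8) and (9),
$$m_l(S\cup B)=m_i(S\cup B)=\rho,\qquad m_l((K-i)\cup B)=m_i((K-i)\cup B)=0 .$$
Add the elements of $(K-i)\setminus S$ to $S\cup B$ one at a time. One of them lowers the marginal value of $l$, at a set containing $S$. This contradicts Step 3.

*Step 5: Symmetry.* By (8), we now have $g_{ij}(S)>0$ for all distinct $i,j$ and all $S\subseteq E-i-j$ of size $s-1$. Every $A\subseteq E-i-j$ contains such a set or is contained in one. So (T) gives $f(A+i)=f(A+j)$ in all cases. Thus $f$ depends only on cardinality, and $B_f$ is a permutohedron. ∎

### 4.5 The Characterization

**Theorem 4.7.** *Let $P\subseteq\mathbb R^E$ be a nonempty polytope on which $x(E)$ is constant. The following are equivalent.*

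1. *The myopic policy is optimal at every state of every ordered instance.*
2. *The myopic policy is optimal from the initial state of every ordered instance with finite supports and a common cost.*
3. *$P$ is a translate of a product of polytopes, each of which is a positive multiple of a matroid base polytope or a permutohedron.*

*Proof.* Clearly (1) implies (2).

Assume (2). By Lemma 4.1, there is no bad state. By Lemmas 4.2 and 4.3, $P$ is a base polytope. Lemmas 4.5 and 4.6 then give (3).

Assume (3). Translating $P$ changes the expected profit of every policy by the same amount. Scaling a factor is equivalent to scaling its testing costs. So the myopic policy is optimal on each factor, by Theorem 2.6 and Lemma 3.2.

The sum of the factors' optimal values satisfies the recursion for $J$, and hence equals $J$. The gain of an element depends only on its own factor. Each test of the myopic policy on $P$ is therefore a myopic test in one factor, and the policy stops exactly when it would stop in every factor. This proves (1). ∎

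The second form of the conjecture covers packing problems such as matching and knapsack, whose solutions have different sizes.

**Corollary 4.8.** *Let $\mathcal I\subseteq2^E$ be nonempty and closed under taking subsets, and let $P$ be the convex hull of its indicator vectors. The myopic policy is optimal for all ordered instances on $P$ if and only if $\mathcal I$ is the family of independent sets of a matroid.*

*Proof.* Sufficiency is Theorem 2.6 and the remark after it.

For necessity, recall that the augmentation axiom need only be checked for pairs $I,I'\in\mathcal I$ with $|I\setminus I'|=1$ and $|I'\setminus I|=2$ (Schrijver, 2003, Chapter 39). So if $\mathcal I$ is not a matroid, there are a set $F$ and distinct $i,j,k\notin F$ with
$$F+k,\ F+i+j\in\mathcal I,\qquad F+k+i,\ F+k+j\notin\mathcal I .$$
Give weight $3$ to $F$, weight $1$ to $k$, weight $0$ to $i$ and $j$, and weight $-3$ to all other elements. For $\alpha,\beta\in\{0,1\}$,
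$$\varphi(w[i\leftarrow\alpha,j\leftarrow\beta])=3|F|+\max\{1,\alpha+\beta\}.$$
Hence $H(1,1)=1>0$. Apply Lemmas 4.2 and 4.1. ∎

## 5 Concluding Remarks and Future Work

On matroids, laminar testing intervals suffice for exact optimality, with no need for equal means or costs. Among polytopes with a constant coordinate sum, the two myopic rules have different ranges. The stopping rule works for all equal-mean instances exactly on base polytopes. The full policy works for all ordered instances exactly on translated products of scaled matroid base polytopes and permutohedra.

Several questions remain. We do not know the complexity of equal-mean instances with crossing intervals, which Example 2.8 reopens even for a single selection. Our necessity proofs use nonidentical distributions, so the myopic policy may be optimal for i.i.d. coefficients on a larger class of polymatroids. We also have no characterization for polytopes whose coordinate sum varies, beyond Corollary 4.8.
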